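\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Preg}{\mathcal{P}^+_{\mathit{reg}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}
\title{Regret-based likelihood from small covers:\\ the price of truncating the cover axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern characterized weighted regret-based likelihood by an axiom about
$n$-fold covers of an event, where $n$ is unbounded. This paper considers what
is lost if the axiom is imposed only for $n\le k$. On $N\ge3$ states, a
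function satisfying the truncated axioms is within a factor
$O((\log N)^{\log_2(1+1/k)})$ of a regret-based likelihood, and this is tight
for every $k$. For $k=1$, this is the known logarithmic gap between subadditive
and fractionally subadditive functions. The logarithm of the worst-case factor
is determined up to absolute constants for all $k\le 2^{cN}$, where $c>0$ is an
absolute constant. Finally, the least $k$ for which nothing is lost is shown to
be $N^{N/2}$, up to a factor $2^{O(N)}$. The same estimate holds for the
constants that Halpern and Pucella left unspecified in their finite
characterization of upper probability.
\end{abstract}

\section{Introduction}

\citet{Hal15} proposed a way of assigning likelihoods to events when
uncertainty is described, as in \citep{HL12}, by a weighted set of probability
measures. He called the result \emph{regret-based likelihood}, and
characterized it by three axioms. Two of them are normalizations. The third,
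REG3, imposes one inequality for each way of covering an event $n$ times by
other events, for every $n$. Here I ask how much of REG3 is needed.

The instances with $n=1$ amount to monotonicity and subadditivity, and an agent
could reasonably be expected to respect them. Perhaps she could also be
persuaded to respect those with $n=2$ or $n=3$. It is harder to see how she
would notice a violation with $n$ in the millions. So suppose that her
assessments satisfy REG3 only for $n\le k$. How large must $k$ be before they
have to come from a weighted set of probability measures? If $k$ is smaller,
how far off can they be?

Let $\Gamma(N,k)$ be the largest factor by which such assessments, on $N$
states, can differ from the nearest regret-based likelihood. (The definition is
in Section~\ref{sec:review}.) I prove three results. The first is that, for all
$N\ge3$ and $k\ge1$,
\[
\Gamma(N,k)=\Theta\bigl((\ln N)^{\log_2(1+1/k)}\bigr).
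\]
Thus, no fixed $k$ gives even a constant-factor approximation. On the other
hand, each increase in $k$ lowers the exponent; double covers already bring it
from $1$ down to about $0.585$.

The second result gives the rate at which $\Gamma(N,k)$ approaches $1$. Let
\begin{equation}\label{eq:Delta}
\Delta(N,k)=
\begin{cases}
\sqrt{\ln(2k)/k} & \text{if } k\le\sqrt N,\\
\sqrt{\ln(2N/k)/k} & \text{if } \sqrt N<k\le N,\\
\sqrt N/k & \text{if } k>N.
\end{cases}
\end{equation}
There is an absolute constant $c>0$ such that, for $N\ge3$ and
$1\le k\le2^{cN}$,
\[
\ln\Gamma(N,k)=\Theta\Bigl(\frac{\ln\ln N}{k}+\Delta(N,k)\Bigr).
\]

The third result is that the least $k$ with $\Gamma(N,k)=1$ is
$N^{N/2}2^{\pm O(N)}$. So covers of multiplicity $\Theta(\log\log N)$ are
necessary and sufficient for any fixed accuracy, while Halpern's exact theorem
needs covers of superexponential multiplicity. This also settles, up to a
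factor $2^{O(N)}$, the size of the covers needed to characterize upper
probability. \citet{HP02} showed that some bound depending only on $N$
suffices, but their argument gives no estimate of it.

These questions can be posed in other vocabularies. After complementing events,
the functions satisfying REG3 are the multiply subadditive functions of
\citet{Lor52}, known in the study of auctions as fractionally subadditive, or
XOS, functions \citep{Fei09}. The case $k=1$ asks how far a monotone
subadditive function can be from this class. That was studied in measure theory
\citep{Top76}, and the answer is known to be $\Theta(\log N)$
\citep{Dob07,BR11}. The closest work that I know of on intermediate classes is
that of \citet{BW23}. Their hierarchy bounds the number of cells in a partition
from which the covering sets are built, rather than the multiplicity of the
cover.

As for exact characterizations, \citet{AV97} showed that a regular
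multi-hypergraph on $N$ vertices with no proper nonempty regular subhypergraph
can have degree $N^{(1/2+o(1))N}$. I use their matrices, but their result does
not by itself show that large covers are needed. The reason is that instances
of REG3 can be chained: a small cover bounds the value of a new event, which
can then be used in another small cover, and so on. Indeed, \citet{KS19}, who
describe the facets of the closely related cone of totally balanced games, show
that some minimal covers give redundant inequalities. Chaining is what makes
the upper bound in the first result possible, and it is the main obstacle in
all the lower bounds.

Section~\ref{sec:review} recalls Halpern's theorem and defines $\Gamma$. The
three results are proved in Sections~\ref{sec:small}, \ref{sec:rate},
and~\ref{sec:exact}, respectively. Section~\ref{sec:conc} discusses what
remains open.

\section{Regret-Based Likelihood: A Review}\label{sec:review}

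Let $S$ be a finite set of states. A \emph{weighted set} $\cP^+$ consists of a
set $\cP$ of probability measures on $S$ and a weight $\alpha_{\Pr}\in[0,1]$
for each $\Pr\in\cP$, with at least one weight equal to $1$. The
\emph{regret-based likelihood} of an event $E$ is
\[
\Preg(E)=\sup_{\Pr\in\cP}\alpha_{\Pr}\Pr(\overline E).
\]
A list $A_1,\dots,A_m$ of subsets of $S$, possibly with repetitions, is an
\emph{$n$-cover} of $A$ if each state of $A$ lies in at least $n$ of them. The
axioms for a function $f:2^S\to[0,1]$ are these:
\begin{description}
\item[REG1.] $f(S)=0$.
\item[REG2.] $f(\emptyset)=1$.
\item[REG3.] If $\overline E_1,\dots,\overline E_m$ is an $n$-cover of
$\overline E$, then $nf(E)\le\sum_{i=1}^m f(E_i)$.
\end{description}

\begin{theorem}[\citealp{Hal15}]\label{thm:hal}
A function $f:2^S\to[0,1]$ has the form $\Preg$ iff it satisfies REG1, REG2,
and REG3.
\end{theorem}

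The weakening of interest here bounds $n$, and puts no bound on $m$:
\begin{description}
\item[REG3$_k$.] REG3 holds whenever $n\le k$.
\end{description}
If $f$ satisfies REG1, REG2, and REG3$_k$, its \emph{distortion} is the least
$\rho$ such that $b\,\Preg\le f\le\rho b\,\Preg$ for some weighted set $\cP^+$
and some $b>0$. Let $\Gamma(N,k)$ be the supremum of the distortions of such
functions when $|S|=N$. Thus, REG3$_k$ can replace REG3 on $N$ states exactly
when $\Gamma(N,k)=1$.

To avoid carrying complements around, I work with $g(A)=f(\overline A)$. Say
that $g:2^S\to[0,\infty)$ is \emph{$k$-fold subadditive} if $g(\emptyset)=0$
and the \emph{cover inequality}
\[
n\,g(A)\le g(A_1)+\dots+g(A_m)
\]
holds for every $n$-cover $A_1,\dots,A_m$ of every set $A$, for $n\le k$. I
call the right-hand side the \emph{cost} of the cover. Such a function is
monotone and subadditive. Distortion is unaffected by scaling, so I require
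only that $g(S)>0$, rather than $g(S)=1$.

A \emph{fractional cover} of $A$ is a family of weights $x_B\ge0$ such that
$\sum_Bx_B1_B\ge1_A$. Let $\hat g(A)$ be the least cost $\sum_Bx_Bg(B)$ of a
fractional cover of $A$. The minimum is attained at a vertex of a rational
polyhedron, so there is an optimal fractional cover whose weights are rational,
with at most $|A|$ of them nonzero. The following standard observation
identifies distortion with the \emph{degree of pathology} of \citet{Far00}.

\begin{lemma}\label{lem:ratio}
The distortion of a $k$-fold subadditive function $g$ is the maximum of
$g(A)/\hat g(A)$ over the sets $A$ with $g(A)>0$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:hal}, the functions $A\mapsto b\,\Preg(\overline A)$ are
exactly the nonzero nonnegative functions that vanish at $\emptyset$ and
satisfy all the cover inequalities. If $h$ is one of them and $h\le g$, then
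clearing denominators in an optimal fractional cover shows that $h\le\hat g$.
Clearly $\hat g\le g$, and by subadditivity, $\hat g(A)=0$ implies $g(A)=0$.
Finally, $\hat g$ satisfies all the cover inequalities: given an $n$-cover of
$A$, adding fractional covers of its members and dividing by $n$ gives a
fractional cover of $A$. So $\hat g$ is the best approximation to $g$ from
below.
\end{proof}

It is immediate that $\Gamma(N,k)$ is nonincreasing in $k$. It is nondecreasing
in $N$, since $g$ can be extended to a larger space as $A\mapsto g(A\cap S)$.
Throughout, the constants in $O$, $\Omega$, and $\Theta$ are absolute, unless
an accuracy has been fixed.

\begin{example}\label{ex:three}
Let $|S|=3$, let $g(S)=1$, and let $g(A)=1/2$ for all other nonempty $A$. Then
$g$ is $1$-fold subadditive. The three two-element sets form a $2$-cover of $S$
of cost $3/2$, so $\hat g(S)\le3/4$. Hence $\Gamma(N,1)\ge4/3$ for $N\ge3$.
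\end{example}

\section{Approximating Likelihood Using Small Covers}\label{sec:small}

In this section, I show that the growth of $\Gamma(N,k)$ with $N$ is governed
by one instance of REG3: the one in which $k+1$ sets cover an event $k$ times.
Let $\gamma=\log_2(1+1/k)$, so that $1/k\le\gamma\le\min(1,2/k)$. The lower
bound rests on the fact that raising a subadditive function to the power
$\gamma$ makes it $k$-fold subadditive.

\begin{lemma}\label{lem:power}
If $\tau$ is $1$-fold subadditive, then $\tau^\gamma$ is $k$-fold subadditive.
\end{lemma}

\begin{proof}
I first claim that, for all $\theta\ge0$,
\begin{equation}\label{eq:power}
(1+\theta)^\gamma\le1+\max(\theta,\theta^\gamma)/k.
\end{equation}
The concave function $(1+\theta)^\gamma$ agrees with $1+\theta/k$ at $0$ and
$1$, which gives \eqref{eq:power} for $\theta\ge1$. If $0<\theta<1$, put
$u=1/\theta$. Since $(u+1)^\gamma-u^\gamma$ is nonincreasing in $u$, we have
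\[
\frac{(1+\theta)^\gamma-1}{\theta^\gamma}=(u+1)^\gamma-u^\gamma
\le2^\gamma-1=\frac1k.
\]

Now let $A_1,\dots,A_m$ be an $n$-cover of $A\ne\emptyset$, with $1\le n\le k$.
Put $t_i=\tau(A_i)$, and order the sets so that $t_1\ge\dots\ge t_m$. After the
first $n-1$ sets are deleted, the rest still cover $A$, so
$\tau(A)\le t_n+\dots+t_m$. If $t_n=0$, we are done. Otherwise, rescale so that
$t_n=1$, and let $\theta=\sum_{i>n}t_i$. We have
$\sum_{i>n}t_i^\gamma\ge\theta$ because these $t_i$ are at most $1$, and
$\sum_{i>n}t_i^\gamma\ge\theta^\gamma$ because $\gamma\le1$. So, by
\eqref{eq:power},
\[
n\,\tau(A)^\gamma\le n(1+\theta)^\gamma\le n+\max(\theta,\theta^\gamma)
\le\sum_{i=1}^mt_i^\gamma.\qedhere
\]
\end{proof}

I apply the lemma to a standard example of a badly behaved subadditive
function; see \citep{Maz91} for a close variant.

\begin{example}\label{ex:subsets}
Let $m>d\ge1$, let $S$ consist of the $d$-element subsets of $\{1,\dots,m\}$,
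and let $B_i=\{s\in S:i\notin s\}$. Let $\tau(A)$ be the least number of sets
$B_i$ needed to cover $A$. The sets $B_i$ with $i\in I$ miss exactly the states
that contain $I$, so $\tau(S)=d+1$. By Lemma~\ref{lem:power},
$g=(\tau/(d+1))^\gamma$ is $k$-fold subadditive. It has $g(S)=1$ and
$g(B_i)=(d+1)^{-\gamma}$. Since $B_1,\dots,B_m$ is an $(m-d)$-cover of $S$, the
distortion of $g$ is at least $(1-d/m)(d+1)^\gamma$.

The example also shows that the \emph{additive} error can be nearly as large as
possible. Every probability measure gives some $B_i$ probability at least
$1-d/m$. So for every weighted set $\cP^+$, there is an $i$ with
$\Preg(\overline B_i)\ge1-d/m$. Take $m=d^2$ and let $d$ grow. It follows that,
for all $k$ and $\varepsilon>0$, some function on a finite space satisfies
REG1, REG2, and REG3$_k$, and yet differs from each regret-based likelihood by
at least $1-\varepsilon$ on some event.
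\end{example}

The matching upper bound uses repeated voting to reduce error, an idea familiar
from the work of \citet{vN56} and \citet{Val84}. A vote among $k+1$ sets
roughly squares the probability of missing a state, while multiplying the cost
by only $1+1/k$.

\begin{theorem}\label{thm:exponent}
For all $N\ge3$ and $k\ge1$,
\[
\bigl|\ln\Gamma(N,k)-\log_2(1+1/k)\ln\ln N\bigr|
=O\bigl(\sqrt{\ln(2k)/k}\bigr).
\]
In particular, $\Gamma(N,k)=\Theta((\ln N)^{\log_2(1+1/k)})$.
\end{theorem}

\begin{proof}
For the lower bound, use Example~\ref{ex:subsets} with
$d=\lfloor\ln N/\ln(2ek)\rfloor$ and $m=2kd$. There are
$\binom md\le(2ek)^d\le N$ states, so
\[
\Gamma(N,k)\ge\Bigl(1-\frac1{2k}\Bigr)\Bigl(\frac{\ln N}{\ln(2ek)}\Bigr)^\gamma.
\]
(If $d=0$, this is trivial.) Thus,
$\ln\Gamma(N,k)\ge\gamma\ln\ln N-O(\ln\ln(2ek)/k)$, which suffices.

For the upper bound, let $g$ be $k$-fold subadditive, and let $x$ be an optimal
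fractional cover of a nonempty set $A$. I define random sets $T_0,T_1,\dots$,
and write $\eta_j=\max_{s\in A}\Pr(s\notin T_j)$.

Let $L=1+2\ln k$ and $\lambda=k+2L+\sqrt{2kL}$, so that
$(\lambda-k)^2\ge2\lambda L$. Independently for each $B$, take a Poisson number
of copies of $B$, with mean $\lambda x_B$. Let $T_0$ consist of the states that
lie in at least $k$ of the sets taken. These sets form a $k$-cover of $T_0$, so
$\Ex\,g(T_0)\le(\lambda/k)\hat g(A)$. The number of them that contain a given
state of $A$ is Poisson with mean at least $\lambda$. By the Chernoff bound,
$\eta_0\le e^{-(\lambda-k)^2/(2\lambda)}\le e^{-L}$; that is,
$k^2\eta_0\le e^{-1}$.

To obtain $T_{j+1}$, take $k+1$ independent copies of $T_j$, and keep the
states that lie in at least $k$ of them. The copies form a $k$-cover of
$T_{j+1}$, and a state is lost only if two copies miss it. Hence
\[
\Ex\,g(T_{j+1})\le(1+1/k)\,\Ex\,g(T_j)
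\quad\text{and}\quad
\eta_{j+1}\le\tbinom{k+1}{2}\eta_j^2\le k^2\eta_j^2.
\]
By induction, $k^2\eta_j\le e^{-2^j}$. For $t=\lceil\log_2(2\ln N)\rceil$, we
get $\Pr(A\not\subseteq T_t)\le N\eta_t\le1/(3k^2)$. Since $g$ is monotone and
nonnegative,
\[
\Bigl(1-\frac1{3k^2}\Bigr)g(A)\le\Ex\,g(T_t)
\le\frac\lambda k\Bigl(1+\frac1k\Bigr)^2(\ln N)^\gamma\,\hat g(A).
\]
As $\lambda/k=1+O(\sqrt{\ln(2k)/k})$, the result follows from
Lemma~\ref{lem:ratio}.
\end{proof}

It follows that, for fixed $\rho>1$ and $N\to\infty$, the least $k$ that
guarantees distortion at most $\rho$ is $(1+o(1))\log_2\ln N/\ln\rho$.

\section{Characterizing the Distortion}\label{sec:rate}

Once $k$ is somewhat larger than $(\ln\ln N)^2$, the error term in
Theorem~\ref{thm:exponent} exceeds the main term. The next theorem shows that
this error term is really present when $k\le\sqrt N$, and says what replaces it
afterwards. Recall the definition of $\Delta(N,k)$ in \eqref{eq:Delta}.

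\begin{theorem}\label{thm:rate}
There is an absolute constant $c>0$ such that, for $N\ge3$ and
$1\le k\le2^{cN}$,
\[
\ln\Gamma(N,k)=\Theta\Bigl(\frac{\ln\ln N}k+\Delta(N,k)\Bigr).
\]
The upper bound holds for all $k\ge1$.
\end{theorem}

The proof occupies the rest of the section. I begin with the upper bound, which
needs a variant of the discrepancy theorem of \citet{Spe85}. It is derived in
the usual way from the following lemma.\footnote{This is Theorem~4 of
\citep{LM15} with equal thresholds, after rescaling the cube and letting their
parameter $\delta$ tend to $0$.}

\begin{lemma}[\citealp{LM15}]\label{lem:LM}
Let $v_1,\dots,v_R\in\RR^p$, $y\in[0,1]^p$, and $\lambda\ge0$, with
$Re^{-\lambda^2/16}\le p/16$. There is a $y'\in[0,1]^p$, with at least $p/2$
coordinates in $\{0,1\}$, such that $|v_j\cdot(y'-y)|\le\lambda\|v_j\|_2$ for
all $j$.
\end{lemma}

\begin{lemma}\label{lem:round}
Let $v_1,\dots,v_R\in\RR^d$ satisfy $\sum_iv_{ji}^4\le d$ for all $j$. For each
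$y\in\RR^d$, there is a vector $z$ with
$z_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ such that
$|v_j\cdot(z-y)|=O(\sqrt{d\ln(2+R/d)})$ for all $j$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:LM} repeatedly to the fractional parts of the coordinates
that are not yet integers. If there are $p$ of these, then by Cauchy--Schwarz,
the restriction of $v_j$ to them has Euclidean norm at most $(pd)^{1/4}$. So
the error in that round is at most $4(pd)^{1/4}\sqrt{\ln(16+16R/p)}$. This
expression is increasing in $p$, and $p\le d2^{-i}$ after $i$ rounds. The total
error is therefore at most
$4\sqrt d\sum_{i\ge0}2^{-i/4}\sqrt{\ln(16+16R/d)+i}$, which has the required
order.
\end{proof}

\begin{proposition}\label{pro:upper}
If $N\ge3$ and $k>\sqrt N$, then $\ln\Gamma(N,k)=O(\Delta(N,k))$.
\end{proposition}

\begin{proof}
Since $\Gamma$ is finite and $N<k^2$, we can assume that $k$ exceeds a large
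absolute constant. Let $g$ be $k$-fold subadditive, and suppose that $g(A)>0$.

First suppose that $k>N$. Take an optimal fractional cover $x$ of $A$ by $N$
subsets of $A$, some perhaps with weight $0$. Consider the vectors
$(1_B(s))_B$ for $s\in A$, and the vector $(g(B)/g(A))_B$. There are at most
$N+1$ of them, and they lie in $[0,1]^N$. So the error in
Lemma~\ref{lem:round} is at most some $D=O(\sqrt N)$, and $D\le k/2$ because
$k$ is large. Rounding $(k+D)x$ gives a $k$-cover of $A$ of cost at most
$(k+D)\hat g(A)+Dg(A)$. Hence
$g(A)/\hat g(A)\le(k+D)/(k-D)=1+O(\sqrt N/k)$.

Now suppose that $k\le N$. Here I use repeated halving, as in the construction
of $\varepsilon$-approximations \citep{MWW93}. Put
$\delta_t=\sqrt{\ln(2+N/t)/t}$. I claim that if $t>k$, then every $t$-cover of
$A$ can be replaced by a $t'$-cover with at most half the cost, where
$(1-O(\delta_t))t/2\le t'\le t/2$.

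To see this, shrink the sets so that each state of $A$ lies in exactly $t$ of
them; this does not raise the cost. Assign each set, uniformly and
independently, to one of $t$ groups. Let $u_{si}$ be the number of sets in
group $i$ that contain $s$. For fixed $s\in A$, the vector $u_s$ is distributed
as $t$ independent Poisson variables $Y_i$ of mean $1$, conditioned on
$\sum_iY_i=t$. That event has probability $\Omega(t^{-1/2})$. Since
$\Ex\,Y_i^4=15$ and the sixth central moment of $\sum_iY_i^4$ is $O(t^3)$, we
have $\Pr(\sum_iY_i^4>16t)=O(t^{-3})$. Thus,
$\Pr(\sum_iu_{si}^4>16t)=O(t^{-5/2})$. As $N<t^2$ and $t$ is large, some
assignment has $\sum_iu_{si}^4\le16t$ for all $s\in A$.

Apply Lemma~\ref{lem:round} to the vectors $u_s/2$ and $y=(1/2,\dots,1/2)$.
This divides the groups into two parts, each of which covers every state of $A$
at least $t/2-O(t\delta_t)$ times. Taking the cheaper part proves the claim.

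Clearing denominators gives a $t$-cover of $A$ of cost $t\hat g(A)$, for some
$t$. Apply the claim until the multiplicity is at most $k$; it stays positive,
since $\delta_t$ is small. Each step multiplies the ratio of cost to
multiplicity by at most $e^{O(\delta_t)}$. The values of $t$ at which the claim
is used exceed $k$, and fall by a factor of at least $2$ at each step. So the
corresponding $\delta_t$ sum to $O(\delta_k)=O(\Delta(N,k))$. The cover
inequality for the last cover gives $g(A)\le e^{O(\Delta(N,k))}\hat g(A)$.
\end{proof}

For the lower bound, a family of sets whose fractional cover is hard to round
is not enough. We need values for \emph{all} sets, such that no chain of small
covers does better than a single one. The next lemma provides them. A
\emph{sign matrix} is one whose entries are $\pm1$.

\begin{lemma}\label{lem:matrix}
Let $0<\varepsilon\le1/64$. Suppose that there is an $R\times m$ sign matrix,
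with rows $a_1,\dots,a_R$, such that
\begin{enumerate}
\item[(a)] for some $w\ge0$ with $\|w\|_1=1$, we have
$|a_j\cdot w|\le\varepsilon/4$ for all $j$;
\item[(b)] any two columns differ in at least $R/4$ positions;
\item[(c)] for each nonzero integer vector $x\ge0$ with $\|x\|_1\le3k$, at
least $2\varepsilon R$ rows satisfy $|a_j\cdot x|\ge34\varepsilon\|x\|_1$.
\end{enumerate}
Then $\Gamma(2R,k)\ge1+\varepsilon/8$.
\end{lemma}

\begin{proof}
Let $S=\{1,\dots,R\}\times\{1,-1\}$, and call $\{(j,1),(j,-1)\}$ the $j$th
\emph{pair}. Let $B_i=\{(j,a_{ji}):1\le j\le R\}$. Let $\mu$ be the uniform
measure on $S$, and let $\nu_j$ be the uniform measure on the $j$th pair.
Define
\[
h(A)=\min\Bigl\{\tfrac12\|x\|_1:x\ge0,\ \sum_ix_i1_{B_i}\ge1_A\Bigr\}.
\]
By (a), $2w/(1-\varepsilon/4)$ is a fractional cover of $S$. So $h$ is finite
and, as in Lemma~\ref{lem:ratio}, it satisfies all the cover inequalities.
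Since $\mu(B_i)=\nu_j(B_i)=1/2$, we have $h\ge\mu$ and $h\ge\nu_j$. In
particular, $h=1/2$ on nonempty subsets of a $B_i$, and $h\ge1$ on sets that
contain a pair.

Say that $A$ is \emph{large} if $\mu(A)>3/4$, and \emph{small} otherwise. A
small set is \emph{wasteful} if it is not contained in any $B_i$. I claim that
\begin{equation}\label{eq:waste}
h(W)\ge\mu(W)+1/16\quad\text{if $W$ is wasteful.}
\end{equation}
This is clear if $W$ contains a pair. If it does not, then $\mu(W)\le1/2$, so
$\mu(B_i\triangle W)\le2\mu(B_i\setminus W)$ for all $i$. By (b),
$\mu(B_i\triangle B_{i'})\ge1/4$ for $i\ne i'$. So there is an index $i_0$ such
that $\mu(B_i\setminus W)\ge1/16$ for all $i\ne i_0$. Let $x$ attain $h(W)$.
Some state of $W$ is outside $B_{i_0}$, so $\sum_{i\ne i_0}x_i\ge1$. Hence
\[
h(W)=\sum_ix_i\mu(B_i\cap W)+\sum_ix_i\mu(B_i\setminus W)\ge\mu(W)+1/16.
\]

Next, I claim that if $\mu(A)>1-\varepsilon$ and $1\le r\le k$, then
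\begin{equation}\label{eq:smallcover}
\text{every $r$-cover of $A$ by small sets has $h$-cost at least
$r(1+\varepsilon)$.}
\end{equation}
Suppose that one has cost $H<r(1+\varepsilon)$. Discard the empty sets, and
enlarge each remaining set that is not wasteful to a $B_i$; the cost does not
change. The cover now consists of $x_i$ copies of each $B_i$, together with,
say, $t$ wasteful sets. By \eqref{eq:waste}, $H\ge r\mu(A)+t/16$, so
$t<32\varepsilon r$.

Fewer than $2\varepsilon R$ pairs fail to lie in $A$. Suppose that the $j$th
pair lies in $A$, and that $(j,1)$ and $(j,-1)$ are covered $u$ and $u'$ times.
Then $u,u'\ge r$. Since $\nu_j\le h$, we also have $u+u'\le2H$. Thus,
$|u-u'|<2\varepsilon r$. The copies of the $B_i$ contribute $a_j\cdot x$ to
$u-u'$, and $\|x\|_1$ to $u+u'$. It follows that
\[
|a_j\cdot x|<2\varepsilon r+t<34\varepsilon r
\quad\text{and}\quad
r\le2r-2t\le\|x\|_1\le2H\le3k.
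\]
This contradicts (c), and proves \eqref{eq:smallcover}.

Now define
\[
g(A)=
\begin{cases}
\max\bigl(h(A),\,\tfrac12(1+\varepsilon+\mu(A))\bigr)&\text{if $A$ is large},\\
h(A)&\text{if $A$ is small}.
\end{cases}
\]
To see that $g$ is $k$-fold subadditive, consider an $n$-cover $(A_i)$ of $A$,
with $n\le k$. If $g(A)=h(A)$, the cover inequality follows from that for $h$,
since $g\ge h$. Otherwise $A$ is large, so it contains a pair, and
$g(A)>h(A)\ge1$. This forces $\mu(A)>1-\varepsilon$.

Let $\ell$ be the number of large sets in the cover. If $\ell<n$, the small
sets form an $(n-\ell)$-cover of $A$. By \eqref{eq:smallcover}, their total
$h$-cost $H$ is then at least $(n-\ell)(1+\varepsilon)$. This bound is trivial
if $\ell\ge n$. Since $g\ge(h+\mu)/2$ on small sets,
\[
\sum_ig(A_i)\ge\tfrac12\Bigl(\ell(1+\varepsilon)+H+\sum_i\mu(A_i)\Bigr)
\ge\tfrac n2\bigl(1+\varepsilon+\mu(A)\bigr)=n\,g(A).
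\]

Finally, $g(S)\ge1+\varepsilon/2$. Since $g(B_i)=1/2$, we have
$\hat g(S)\le1/(1-\varepsilon/4)$. So the distortion of $g$ is at least
$(1+\varepsilon/2)(1-\varepsilon/4)\ge1+\varepsilon/8$.
\end{proof}

I use two random matrices, one for small $k$ and one for large $k$. Both
arguments need the following fact. If $a$ is uniform on $\{1,-1\}^m$ and
$x\in\RR^m$, then $\Ex(a\cdot x)^4\le3\|x\|_2^4$, so the Paley--Zygmund
inequality gives
\begin{equation}\label{eq:PZ}
\Pr\bigl(|a\cdot x|\ge\|x\|_2/2\bigr)\ge3/16.
\end{equation}

\begin{proposition}\label{pro:many}
There is an absolute constant $D>1$ such that, if $q$ is a positive integer and
$\min(k,N/k)\ge D^q$, then $\Gamma(N,k)\ge1+\Omega(\sqrt{q/k})$.
\end{proposition}

\begin{proof}
Take $D\ge200$, and let $p=11^{-q}$, $\varepsilon=\sqrt{q/k}/136$, and
$m=10^6k/p$. Since $k\ge200^q$, we have $q\le k$ and $2\varepsilon\le p/4$.

Fix $x$ as in condition (c) of Lemma~\ref{lem:matrix}, and let $a$ be uniform
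on $\{1,-1\}^m$. Following an idea of \citet{MS90}, split the support of $x$
into $q$ blocks, possibly empty, of size at most $\lceil3k/q\rceil\le4k/q$. If
$x'$ is the restriction of $x$ to a block, then by \eqref{eq:PZ} and symmetry,
with probability at least $3/32>1/11$ we have
$a\cdot x'\ge\|x'\|_2/2\ge\sqrt{q/k}\,\|x'\|_1/4$. The blocks are independent,
so $\Pr(a\cdot x\ge34\varepsilon\|x\|_1)\ge p$.

Let $w=(1/m,\dots,1/m)$. By Chebyshev's inequality,
$\Pr(|a\cdot w|>\varepsilon/4)\le16/(\varepsilon^2m)\le p/2$. Choose $R$ rows
independently, each conditioned on $|a\cdot w|\le\varepsilon/4$. Then (a)
holds. Each row satisfies $|a\cdot x|\ge34\varepsilon\|x\|_1$ with probability
at least $p/2$. By the Chernoff bound, at least $pR/4\ge2\varepsilon R$ rows do
so, except with probability $e^{-pR/16}$. Similarly, two given entries of a row
differ with probability at least $1/2-p/2>0.4$, so two given columns violate
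(b) with probability $e^{-\Omega(R)}$.

There are at most $\binom{m+3k}{3k}=e^{O(qk)}$ vectors $x$, and at most
$m^2=e^{O(qk)}$ pairs of columns. So (b) and (c) hold with positive probability
if $R=C\,20^qk$, for a large enough absolute integer $C$. If $D\ge40C$, then
$2R\le N$, and Lemma~\ref{lem:matrix} gives the result.
\end{proof}

For $k\ge N$, we need a matrix that has a nonzero kernel, but maps every
nonzero integer vector of moderate length far from $0$. The proof adapts the
least-common-denominator method of \citet{RV08}.

\begin{lemma}\label{lem:lattice}
There is a $c_0\in(0,1)$ such that, for all sufficiently large $m$, some
$(m-1)\times m$ sign matrix $M$ has the following properties. Any two columns
agree in at least $(m-1)/4$ positions and differ in at least $(m-1)/4$
positions, and
\[
\|Mx\|_1\ge c_0m\min(\|x\|_2,\sqrt m)
\quad\text{for all $x\in\ZZ^m$ with $\|x\|_2\le e^{c_0m}$.}
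\]
\end{lemma}

\begin{proof}
Choose $M$ uniformly at random. With probability tending to $1$, the condition
on the columns holds, by Hoeffding's inequality, and the operator norm of $M$
is at most $3\sqrt m$ (it is $(2+o(1))\sqrt m$; see \citealp{YBK88}). The
latter implies that
\begin{equation}\label{eq:op}
\|Mv\|_1\le3m\|v\|_2\quad\text{for all }v\in\RR^m.
\end{equation}

I first deal with short vectors. For fixed $x$, by \eqref{eq:PZ}, at least
$m/10$ rows $a$ satisfy $|a\cdot x|\ge\|x\|_2/2$, except with probability
$e^{-c_1m}$, where $c_1>0$ is absolute. An integer vector with
$\|x\|_2\le\kappa\sqrt m$ has $\|x\|_1\le\kappa^2m$. So there are at most
$\binom{2m+\lfloor\kappa^2m\rfloor}{2m}$ such vectors. Fix $\kappa\in(0,1)$
small enough that this is at most $e^{c_1m/2}$. Then, with probability tending
to $1$,
\begin{equation}\label{eq:short}
\|Mx\|_1\ge m\|x\|_2/20
\quad\text{for all $x\in\ZZ^m$ with $\|x\|_2\le\kappa\sqrt m$.}
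\end{equation}

Let $0<\delta\le\kappa/80$ be a constant to be chosen, and let $X$ be the set
of integer vectors with $\kappa\sqrt m<\|x\|_2\le e^{\delta^2m/18}$. Call
$x\in X$ \emph{bad} if $\|Mx\|_1\le\delta m^{3/2}$. It suffices to show that,
with probability tending to $1$, there is no bad vector. Call $x\in X$
\emph{spread} if, for all $\theta\in[0,1/2]$, the Euclidean distance from
$\theta x$ to $\ZZ^m$ satisfies
\[
\operatorname{dist}(\theta x,\ZZ^m)\ge
\min\bigl(\theta\|x\|_2/240,\ \delta\sqrt m/6\bigr).
\]
This property does not depend on $M$.

I claim that if \eqref{eq:op} and \eqref{eq:short} hold, then a shortest bad
vector $x$ is spread. If not, there are $\theta\in(0,1/2]$ and $y\in\ZZ^m$ such
that $\|\theta x-y\|_2$ is less than the minimum above. Then
$\theta\|x\|_2/2\le\|y\|_2<\|x\|_2$, and by \eqref{eq:op},
\[
\|My\|_1\le\theta\delta m^{3/2}+3m\|\theta x-y\|_2.
\]
The right-hand side is less than
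$\theta m\|x\|_2(\delta/\kappa+1/80)\le m\|y\|_2/20$, so $y\in X$ by
\eqref{eq:short}. It is also at most $\delta m^{3/2}$. So $y$ is a shorter bad
vector, a contradiction.

It remains to bound the expected number of bad spread vectors. Let $x$ be
spread, let $a$ be a row of $M$, and let $b$ be an integer. By Fourier
inversion and the inequality
$|\cos\pi u|\le e^{-2\operatorname{dist}(u,\ZZ)^2}$,
\begin{align*}
\Pr(a\cdot x=b)&\le2\int_0^{1/2}\prod_i|\cos(\pi\theta x_i)|\,d\theta\\
&\le2\int_0^\infty e^{-2(\theta\|x\|_2/240)^2}d\theta+e^{-\delta^2m/18}
\ \le\ \frac{C}{\|x\|_2},
\end{align*}
where $C\ge1$ does not depend on $\delta$. So
$\Pr(Mx=z)\le(C/\|x\|_2)^{m-1}$ for each $z\in\ZZ^{m-1}$.

By comparing volumes, the number of points of $\ZZ^m$ with $\ell_1$ norm at
most $L$ is at most $(2L+m)^m/m!\le(e(1+2L/m))^m$. Thus, for large $m$, at most
$(3e\delta\sqrt m)^m$ vectors $z$ have $\|z\|_1\le\delta m^{3/2}$. Likewise, if
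$\rho\ge\kappa\sqrt m$, at most $(5e\rho/(\kappa\sqrt m))^m$ integer vectors
$x$ have $\|x\|_2\le2\rho$. The expected number of bad spread vectors with
$\rho<\|x\|_2\le2\rho$ is therefore at most
\[
\Bigl(\frac{5e\rho}{\kappa\sqrt m}\Bigr)^m(3e\delta\sqrt m)^m
\Bigl(\frac C\rho\Bigr)^{m-1}\le\rho\,(15e^2C\delta/\kappa)^m.
\]
Summing over $\rho=2^i\kappa\sqrt m\le e^{\delta^2m/18}$, for $i\ge0$, gives at
most $2e^{\delta^2m/18}(15e^2C\delta/\kappa)^m$. This tends to $0$ if $\delta$
is a small enough constant. We can then take $c_0=\delta^2/18$.
\end{proof}

\begin{proposition}\label{pro:few}
There are absolute constants $c'>0$ and $N_0$ such that
$\Gamma(N,k)\ge1+\Omega(\sqrt N/k)$ whenever $N\ge N_0$ and
$N\le k\le2^{c'N}$.
\end{proposition}

\begin{proof}
Let $R=\lfloor N/2\rfloor$ and $m=R+1$, and take $M$ from
Lemma~\ref{lem:lattice}. Choose $c'$ and $N_0$ so that the lemma applies and
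$3k\le e^{c_0m}$. Since $R<m$, the kernel of $M$ contains a vector $w$ with
$\|w\|_1=1$. Negating columns preserves the properties of $M$, so we can assume
that $w\ge0$. Conditions (a) and (b) of Lemma~\ref{lem:matrix} then hold.

Let $\varepsilon=c_0\sqrt m/(108k)\le1/64$, and let $x$ be as in (c). Since
$\|x\|_2\ge\sqrt{\|x\|_1}$ and both $\|x\|_1$ and $m$ are at most $3k$, we have
$\min(\|x\|_2,\sqrt m)\ge\|x\|_1\sqrt m/(3k)$. So the average of
$|a_j\cdot x|$ over the rows is at least $36\varepsilon\|x\|_1$. As
$|a_j\cdot x|\le\|x\|_1$ for all $j$, at least a fraction $2\varepsilon$ of the
rows must have $|a_j\cdot x|\ge34\varepsilon\|x\|_1$. Thus (c) holds, and
$\Gamma(N,k)\ge1+\varepsilon/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound follows from Theorem~\ref{thm:exponent} if $k\le\sqrt N$, and
from Proposition~\ref{pro:upper} otherwise.

For the lower bound, take $N_0$ to be an integer large enough that, in
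addition, $N\le2^{c'N}$ for all $N\ge N_0$. Let $c=\min(c',1/N_0)$. If $N<N_0$,
then $k=1$, and Example~\ref{ex:three} suffices. So assume that $N\ge N_0$.

I first show that $\ln\Gamma(N,k)=\Omega(\Delta(N,k))$. For $k>N$, this is
Proposition~\ref{pro:few}. For $k\le N$, we have
$\Delta(N,k)=\sqrt{\ln(2L)/k}$, where $L=\min(k,N/k)$. If $L\ge D$, apply
Proposition~\ref{pro:many} with $q=\lfloor\log_DL\rfloor$. If $L<D$, then
$\Delta(N,k)=\Theta(1/\sqrt k)$. In that case, let $N'=\max(k,N_0)$. By
monotonicity and Proposition~\ref{pro:few},
$\Gamma(N,k)\ge\Gamma(N',N')\ge1+\Omega(1/\sqrt k)$.

It remains to account for the term $(\ln\ln N)/k$. If $k>\sqrt N$, it is
$O(\Delta(N,k))$. If $k\le\sqrt N$, then by Theorem~\ref{thm:exponent} it is at
most $\ln\Gamma(N,k)+O(\Delta(N,k))$. In both cases it is $O(\ln\Gamma(N,k))$.
\end{proof}

\section{The Covers Needed for an Exact Characterization}\label{sec:exact}

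Let $K(N)$ be the least $k$ such that REG1, REG2, and REG3$_k$ characterize
regret-based likelihood on $N$ states. It is natural to estimate $K(N)$
together with its analogue for upper probability. \citet{AL85} showed that a
function $v$ on $2^S$ with $v(\emptyset)=0$ and $v(S)=1$ is an upper
probability iff it satisfies the following property:
\begin{description}
\item[UP3.] For all integers $m,n,\ell\ge0$, if $A_1,\dots,A_m$ is both an
$\ell$-cover of $S$ and an $(n+\ell)$-cover of $A$, then
$\ell+n\,v(A)\le\sum_{i=1}^mv(A_i)$.
\end{description}
\citet[Theorem~2.4]{HP02} showed that, on $N$ states, it is enough to consider
$m$, $n$, and $\ell$ up to some bound depending only on $N$. Let $U(N)$ be the
least such bound.

The lower bound uses ill-conditioned sign matrices, whose construction builds
on work of \citet{Has94}.

\begin{theorem}[\citealp{AV97}]\label{thm:AV}
For all sufficiently large $m$, there is an invertible $m\times m$ sign matrix
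whose inverse has an entry of absolute value at least $m^{m/2}2^{-O(m)}$.
\end{theorem}

From such a matrix, it is easy to get a family of sets that covers $S$ evenly
only with huge multiplicity. The point of the proof below is that $o(m/\log m)$
extra states suffice to rule out chaining.

\begin{theorem}\label{thm:exact}
For all $N\ge4$,
\[
N^{N/2}2^{-O(N)}\le K(N)\le N^{N/2}
\quad\text{and}\quad
K(N-1)\le U(N)\le(N+1)N^{N/2}.
\]
In particular, both $K(N)$ and $U(N)$ are $N^{N/2}2^{\pm O(N)}$.
\end{theorem}

\begin{proof}
The upper bounds follow from a standard determinant estimate. Fix $A$, and
consider the cone of nonnegative solutions $(x,n,\ell,z)$ of the $N$ equations
\[
\sum_Bx_B1_B-n1_A-\ell1_S-z=0.
\]
The instances of UP3 for $A$ correspond to its integer points. The inequality
asserted is linear in the point, so it suffices to check one point on each
extreme ray. By Cramer's rule and Hadamard's inequality, each extreme ray
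contains a nonzero integer point with at most $N+1$ nonzero entries, each at
most $N^{N/2}$. This bounds $U(N)$. The same argument without $\ell$ bounds
$K(N)$.

For the lower bound on $K(N)$, we can assume that $N$ is large. Let $Q$ be an
$m\times m$ matrix as in Theorem~\ref{thm:AV}, and let $w$ be a column of
$Q^{-1}$ containing an entry of absolute value $\chi\ge m^{m/2}2^{-O(m)}$. By
permuting rows and negating columns of $Q$, we can assume that $w\ge0$ and that
$Qw$ is the last unit vector. Let $M$ consist of the first $m-1$ rows of $Q$.
Its kernel is spanned by $w$. If $tw$ is an integer vector, then $t$, the last
entry of $Q(tw)$, is an integer. Hence
\begin{equation}\label{eq:kernel}
\|x\|_1\ge\chi\quad\text{for every nonzero $x\in\ZZ^m$ with $Mx=0$.}
\end{equation}

Negating rows of $M$ does not change its kernel. By choosing their signs at
random and applying Hoeffding's inequality, we can arrange that each column sum
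$\sigma_i$ has $|\sigma_i|\le2\sqrt{m\ln m}$. Let $d$ be the least integer that
is at least $2\sqrt{m\ln m}$ and has the same parity as $m-1$, and hence as
each $\sigma_i$.

Let $S$ consist of a state for each row of $M$, together with $d$
\emph{padding} states and two further states $s_1$ and $s_2$. A set has
\emph{type $i$} if it consists of the rows $j$ with $M_{ji}=1$, any
$(d-\sigma_i)/2$ of the padding states, and exactly one of $s_1$ and $s_2$. By
\eqref{eq:kernel}, the columns of $M$ are distinct, so no set has two types.
Let $\cF$ be the family of all sets that have a type, and let $\mu$ be the
uniform measure on $S$. Every $B\in\cF$ has $\mu(B)=1/2$.

Distribute weight $2w_i/\|w\|_1$ evenly among the sets of type $i$. Since
$Mw=0$, each row is covered with weight exactly $1$, and so are $s_1$ and
$s_2$. The average coverage over $S$ is $1$, and the padding states are covered
equally, so they too are covered with weight $1$. Now let $h(A)$ be the least
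cost of a fractional cover of $A$ by members of $\cF$, each costing $1/2$. Then
$h$ satisfies all the cover inequalities, $h\ge\mu$, $h(S)=1$, and $h=1/2$ on
$\cF$.

I claim that $h(A)>\mu(A)$ unless $A\in\cF\cup\{\emptyset,S\}$. If
$h(A)=\mu(A)$, then an optimal fractional cover satisfies
$\sum_Bx_B1_B=1_A$. Evaluating at $s_1$ and $s_2$ shows that $\sum_Bx_B$ is
$0$, $1$, or $2$. In the first case, $A=\emptyset$. In the second, $1_A$ is a
convex combination of indicator functions of members of $\cF$, so $A\in\cF$. In
the third, $\mu(A)=1$. This proves the claim. Choose $0<\delta\le1/|S|$ such
that $h\ge\mu+\delta$ outside $\cF\cup\{\emptyset,S\}$.

Let $1\le r\le k<\chi/2$. Then every $r$-cover of $S$ by proper subsets has
$h$-cost at least $r+\delta$. This is clear if the cover has a nonempty member
outside $\cF$, or covers some state more than $r$ times. If it does neither,
let $x_i$ be the number of its members of type $i$. Counting at $s_1$ and $s_2$
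gives $\|x\|_1=2r$. Row $j$ is covered $(\|x\|_1+(Mx)_j)/2=r$ times, so $Mx=0$.
This contradicts \eqref{eq:kernel}.

Let $g(S)=1+\delta/k$, and let $g=h$ on all other sets. The cover inequalities
for $A\ne S$ are inherited from $h$. Consider an $n$-cover of $S$, with
$n\le k$. If it contains at least $n$ copies of $S$, its cost is at least
$n\,g(S)$. If it contains $n-r$ copies, with $r\ge1$, the other sets form an
$r$-cover of $S$, and so cost at least $r+\delta\ge r\,g(S)$. Thus, $g$ is
$k$-fold subadditive. But $\hat g(S)\le1<g(S)$, so $\Gamma(m+d+1,k)>1$ for all
$k<\chi/2$.

Take the largest $m$ with $m+d+1\le N$. Then $m=N-O(\sqrt{N\ln N})$, so
$m\ln m=N\ln N-o(N)$. Hence $K(N)\ge\chi/2\ge N^{N/2}2^{-O(N)}$.

Finally, I show that $U(N)\ge K(N-1)$. Let $k=K(N-1)-1$, which is positive by
Example~\ref{ex:three}. There is a $k$-fold subadditive function $g$ on a space
$S$ of $N-1$ states, with $g(S)=1$, that violates some cover inequality. Add a
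state $s_*$, and let $v(A)$ be $1$ if $s_*\in A$, and $g(A)$ otherwise. Then
$v$ violates UP3 with $\ell=0$, so it is not an upper probability.

However, $v$ satisfies every instance of UP3 with $n\le k$. If $s_*\in A$, then
at least $n+\ell$ of the sets $A_i$ contain $s_*$, and each has value $1$. If
$s_*\notin A$, remove $\ell$ of the sets that contain $s_*$; they contribute
$\ell$ to the sum. The remaining sets form an $n$-cover of $A$, and
$v(A_i)\ge g(A_i\cap S)$, so they contribute at least $n\,v(A)$. Hence
$U(N)>k$.
\end{proof}

\section{Conclusion}\label{sec:conc}

I have considered how far the cover axiom for regret-based likelihood can be
weakened by bounding the multiplicity of the covers. For an exact
characterization, the bound given by Cramer's rule cannot be improved by more
than a factor $2^{O(N)}$, and the same is true for upper probability. For an
approximate characterization, much less is needed. An agent who respects covers
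of multiplicity up to a large constant times $\log\log N$ is already close to
being described by a weighted set of probability measures, although no constant
multiplicity guarantees this.

Several questions remain. For $2^{cN}<k<K(N)$, I have shown only that
$1<\Gamma(N,k)\le1+O(\sqrt N/k)$, and I have not determined the exponential
factor in $K(N)$. The upper bounds on distortion are also specific to
regret-based likelihood, since the approximating function $\hat g$ need not be
a multiple of an upper probability. It would be interesting to know how well a
truncation of UP3 approximates upper probability.

\begin{thebibliography}{99}

\bibitem[Alon and Vu(1997)]{AV97}
Alon, N. and V.~H. Vu (1997). Anti-Hadamard matrices, coin weighing, threshold
gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory,
Series A} 79, 133--160.

\bibitem[Anger and Lembcke(1985)]{AL85}
Anger, B. and J. Lembcke (1985). Infinitely subadditive capacities as upper
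envelopes of measures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und
Verwandte Gebiete} 68, 403--414.

\bibitem[Bangachev and Weinberg(2023)]{BW23}
Bangachev, K. and S.~M. Weinberg (2023). $q$-partitioning valuations: exploring
the space between subadditive and fractionally subadditive valuations.
arXiv:2304.01451.

\bibitem[Bhawalkar and Roughgarden(2011)]{BR11}
Bhawalkar, K. and T. Roughgarden (2011). Welfare guarantees for combinatorial
auctions with item bidding. In \emph{Proc. 22nd ACM--SIAM Symposium on Discrete
Algorithms}, 700--709.

\bibitem[Dobzinski(2007)]{Dob07}
Dobzinski, S. (2007). Two randomized mechanisms for combinatorial auctions. In
\emph{Proc. APPROX--RANDOM}, 89--103.

\bibitem[Farah(2000)]{Far00}
Farah, I. (2000). \emph{Analytic Quotients}. Memoirs of the American
Mathematical Society 148(702).

\bibitem[Feige(2009)]{Fei09}
Feige, U. (2009). On maximizing welfare when utility functions are subadditive.
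\emph{SIAM Journal on Computing} 39, 122--142.

\bibitem[Halpern(2015)]{Hal15}
Halpern, J.~Y. (2015). Weighted regret-based likelihood: a new approach to
describing uncertainty. \emph{Journal of Artificial Intelligence Research} 54,
471--492. Earlier version: arXiv:1309.1228, 2013.

\bibitem[Halpern and Leung(2012)]{HL12}
Halpern, J.~Y. and S. Leung (2012). Weighted sets of probabilities and minimax
weighted expected regret: new approaches for representing uncertainty and
making decisions. In \emph{Proc. 28th Conference on Uncertainty in Artificial
Intelligence}.

\bibitem[Halpern and Pucella(2002)]{HP02}
Halpern, J.~Y. and R. Pucella (2002). A logic for reasoning about upper
probabilities. \emph{Journal of Artificial Intelligence Research} 17, 57--81.

\bibitem[H{\aa}stad(1994)]{Has94}
H{\aa}stad, J. (1994). On the size of weights for threshold gates. \emph{SIAM
Journal on Discrete Mathematics} 7, 484--492.

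\bibitem[Kroupa and Studen\'y(2019)]{KS19}
Kroupa, T. and M. Studen\'y (2019). Facets of the cone of totally balanced
games. \emph{Mathematical Methods of Operations Research} 90, 271--300.

\bibitem[Lorentz(1952)]{Lor52}
Lorentz, G.~G. (1952). Multiply subadditive functions. \emph{Canadian Journal
of Mathematics} 4, 455--462.

\bibitem[Lovett and Meka(2015)]{LM15}
Lovett, S. and R. Meka (2015). Constructive discrepancy minimization by walking
on the edges. \emph{SIAM Journal on Computing} 44, 1573--1582. Theorem
numbering follows arXiv:1203.5747.

\bibitem[Matou\v{s}ek et~al.(1993)]{MWW93}
Matou\v{s}ek, J., E. Welzl, and L. Wernisch (1993). Discrepancy and
approximations for bounded VC-dimension. \emph{Combinatorica} 13, 455--466.

\bibitem[Mazur(1991)]{Maz91}
Mazur, K. (1991). $F_\sigma$-ideals and $\omega_1\omega_1^*$-gaps in the
Boolean algebras $P(\omega)/I$. \emph{Fundamenta Mathematicae} 138, 103--111.

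\bibitem[Montgomery-Smith(1990)]{MS90}
Montgomery-Smith, S.~J. (1990). The distribution of Rademacher sums.
\emph{Proceedings of the American Mathematical Society} 109, 517--522.

\bibitem[Rudelson and Vershynin(2008)]{RV08}
Rudelson, M. and R. Vershynin (2008). The Littlewood--Offord problem and
invertibility of random matrices. \emph{Advances in Mathematics} 218, 600--633.

\bibitem[Spencer(1985)]{Spe85}
Spencer, J. (1985). Six standard deviations suffice. \emph{Transactions of the
American Mathematical Society} 289, 679--706.

\bibitem[Tops{\o}e(1976)]{Top76}
Tops{\o}e, F. (1976). Some remarks concerning pathological submeasures.
\emph{Mathematica Scandinavica} 38, 159--166.

\bibitem[Valiant(1984)]{Val84}
Valiant, L.~G. (1984). Short monotone formulae for the majority function.
\emph{Journal of Algorithms} 5, 363--366.

\bibitem[von Neumann(1956)]{vN56}
von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable
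organisms from unreliable components. In \emph{Automata Studies}, 43--98.
Princeton University Press.

\bibitem[Yin et~al.(1988)]{YBK88}
Yin, Y.~Q., Z.~D. Bai, and P.~R. Krishnaiah (1988). On the limit of the largest
eigenvalue of the large dimensional sample covariance matrix. \emph{Probability
Theory and Related Fields} 78, 509--521.

\end{thebibliography}
\end{document}
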